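\documentclass[a4paper,12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\def\x{{\mathbf{x}}}\def\y{{\mathbf{y}}}\def\z{{\mathbf{z}}}\def\e{{\mathbf{e}}}
\def\m{{\mathbf{m}}}\def\w{{\mathbf{w}}}\def\p{{\mathbf{p}}}\def\q{{\mathbf{q}}}
\def\bk{{\mathbf{k}}}\def\bu{{\mathbf{u}}}\def\bv{{\mathbf{v}}}\def\f{{\mathbf{f}}}
\def\g{{\mathbf{g}}}\def\A{{\mathbf{A}}}\def\G{{\mathbf{G}}}\def\I{{\mathbf{I}}}
\def\W{{\mathbf{W}}}\def\bL{{\mathbf{L}}}\def\Q{{\mathbf{Q}}}\def\bP{{\mathbf{P}}}
\def\U{{\mathbf{U}}}\def\one{{\mathbf{1}}}
\def\bphi{{\boldsymbol{\phi}}}\def\bzeta{{\boldsymbol{\zeta}}}
\newcommand{\mM}{\mathcal{M}}\newcommand{\mN}{\mathcal{N}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\cut}{cut}\DeclareMathOperator{\SDP}{SDP}\DeclareMathOperator{\sech}{sech}

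\title{Gradient Descent on the Burer--Monteiro Factorization of Max-Cut Can Take $\exp(n^{\Omega(1)})$ Iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Oja's algorithm minimizes convex Lipschitz functions of commuting quadratic forms at a polynomial rate, because it then coincides with the multiplicative weights method. The semidefinite relaxation of Max-Cut adds a single matrix to a commuting family, and the counterpart of Oja's algorithm for it is gradient descent on the Burer--Monteiro factorization. We prove that this method is not a polynomial-time algorithm. For every $\eta\in(0,1)$ there is $c>0$ such that, for all large $n$, some unweighted (disconnected) graph on $n$ vertices has the following property. For every rank $r\ge n^{\eta}$, including full rank, and all step-sizes at most $1/(2\Vert\A\Vert)$, where $\A$ is the adjacency matrix, projected and Riemannian gradient descent, run in exact arithmetic from a uniformly random start, stay below a $1-n^{-\eta}$ fraction of the optimal value for $\exp(n^c)$ iterations with high probability.
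\end{abstract}

\section{Introduction}
The relaxation of Max-Cut due to Goemans and Williamson \cite{GW} is the standard test case of large-scale semidefinite optimization. For a graph with adjacency matrix $\A\in\{0,1\}^{n\times n}$, it asks for the maximum $\SDP(\A)$ of
\[
\cut(\z)=\frac14\sum_{a,b=1}^n\A_{ab}\big(1-\ip{\z_a}{\z_b}\big)
\]
over unit vectors $\z_1,\dots,\z_n$ of any dimension. A popular way to solve it, following Burer and Monteiro \cite{BM}, is to fix the dimension $r$, called the rank, draw the vectors at random and take gradient steps; see Algorithm \ref{alg:bm}. Several results support this approach. For $r>n/2$ every second-order critical point is optimal, and for generic weights $r(r+1)/2>n$ suffices \cite{BVB}. Gradient methods find approximate first-order critical points in polynomial time \cite{BAC}, and with a small constant step-size they almost never converge to a strict saddle \cite{Lee}. These facts do not bound the time needed to approach the optimal value. The polynomial bounds that we know of use second-order information or injected noise \cite{Mei,CM,CB}.

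There is a reason to hope that neither is needed. With $\chi=0$, Algorithm \ref{alg:bm} multiplies by $\I-\mu_t\A$ and rescales, so it is Oja's algorithm \cite{Oja} with $n$ normalizations in place of one. Garber \cite{Garber} showed that on matrices with a common eigenbasis, Oja's algorithm is the multiplicative weights method (MW). He deduced that, from a random start, it minimizes any convex Lipschitz function of commuting quadratic forms at the rate $O(\sqrt{\log n/T})$, regardless of saddle points. The constraints of the Max-Cut relaxation are given by diagonal matrices, which commute, and the only other matrix in the problem is $\A$.

In this paper we show that this one matrix rules out every polynomial rate. For each $\eta\in(0,1)$ and all large $n$ we construct a simple unweighted graph on which Algorithm \ref{alg:bm}, with any rank $r\ge n^\eta$ and any step-sizes at most $1/(2\Vert\A\Vert)$, needs $\exp(n^{c})$ iterations to reach relative error $n^{-\eta}$, with high probability (Theorem \ref{thm:main}). Here $c>0$ depends on $\eta$ and arithmetic is exact. The graph is a disjoint union of components with fewer than $r$ vertices each, so its landscape has no spurious local optima.

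The idea is to simulate MW with a learning rate that depends on the state. Pairs of vertices encode the sides of $K$ small triangles. The area of each triangle behaves like the weight of an expert, with a learning rate determined by the triangle's shape. To reach the optimum the triangles must open one after another. While a triangle waits for its turn, its area decays at a high rate. When its turn comes, its shape changes and the area recovers at a low rate, so each wait is much longer than the previous one. Section \ref{sec:weighted} carries this out with signed weights, and Section \ref{sec:app} transfers it to graphs.

\begin{algorithm}[H]
\caption{Projected ($\chi=0$) or Riemannian ($\chi=1$) gradient descent}\label{alg:bm}
\begin{algorithmic}
\STATE \textbf{Input:} adjacency matrix $\A$, rank $r$, step-sizes $\mu_t\ge0$
\STATE \textbf{Init:} $\z_1,\dots,\z_n\gets$ independent uniformly random unit vectors in $\reals^r$
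\FOR{$t=1,2,\dots$}
\STATE $\g_a\gets\sum_b\A_{ab}\z_b$ for all $a$
\STATE $\z_a\gets$ the normalization of $\z_a-\mu_t\big(\g_a-\chi\ip{\g_a}{\z_a}\z_a\big)$ for all $a$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Notation}
We write $\Vert\cdot\Vert$ for the Euclidean norm of a vector or a tuple of vectors, and for the spectral norm of a square matrix. For a unit vector $\x$ we put $\bP_\x=\I-\x\x^\top$. Time derivatives of norms and maxima are upper right derivatives.

The construction depends on a large integer $K$ and on parameters
\[
K\ll\omega\ll\sigma^{-1}\ll\gamma\ll N\ll N'\ll\epsilon^{-1}\ll M .
\]
They are chosen from left to right, each within a constant factor of a sufficiently large fixed power of the previous one. All are therefore $K^{O(1)}$, and $\omega,\gamma,N,N',M$ are integers. For a parameter $p$, the symbol $O_p(x)$ denotes a quantity of norm at most $p^Cx$, where the absolute constant $C$ does not depend on the chosen powers. We write $O_\sigma$ for $O_{1/\sigma}$. For example, $O_\omega(\sigma)$ is smaller than $\sqrt\sigma$. No constant depends on $r$.

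\section{Lower Bound for a System with Signed Weights}\label{sec:weighted}
A \emph{weighted system} consists of unit vectors $\x_i\in\reals^r$, called vertices, masses $\nu_i\ge1$, and an energy $E(\x)=\text{const}+\sum_{i<l}C_{il}\ip{\x_i}{\x_l}$ to be minimized. Its gradient field is $V_i=-\nu_i^{-1}\bP_{\x_i}\nabla_iE$. We use two identities, both checked by differentiation. If unit vectors satisfy $\dot\x=\bP_\x\bphi$ and $\dot\x'=\bP_{\x'}\bphi$ with the same $\bphi(t)$, then
\begin{equation}\label{eq:common}
\tfrac{d}{dt}\log\Vert\x-\x'\Vert=-\tfrac12\ip{\bphi}{\x+\x'} .
\end{equation}
If $\e_0$ is a fixed unit vector, $\x(0)\perp\e_0$, $J(0)=0$ and $\dot\x=\dot J\,\bP_\x\e_0$, then
\begin{equation}\label{eq:boost}
\x=\tanh(J)\,\e_0+\sech(J)\,\x(0).
\end{equation}

\subsection{The construction}
Put $\bar a=(\omega K^2)^{-2}$. We take $\sigma=4^{1-H}/(3\bar a)$ with $H$ an integer, and $D=\lceil\sigma^{-4}\rceil$. The indices $u,v$ range over $\{0\}\cup([K]\times[3])$.

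We first define a least-squares function of real variables $\y=(y_u)$. Let $c_0=y_0$, and for $j\in[K]$ let
\[
a_j=y_{j1},\quad c_j=y_{j2},\quad b_j=\frac{y_{j3}-y_{j1}-y_{j2}}2,\quad \alpha_j=\frac{a_j}{\bar a},\quad \beta_j=\frac{b_j}{\bar aK^2}.
\]
If $y_{j1},y_{j2},y_{j3}$ are the squared side lengths of a triangle, then $a_j,b_j,c_j$ are the Gram entries of its first two sides. Define the constants
\[
c_{-1}=Z=(K+1)(K+2),\quad\theta_j=K+1-j,\quad\pi_j=\frac{Z-\sum_{i=0}^j\theta_i}{j+1},\quad\bar c_j=\theta_j+\pi_j ,
\]
and note that $\sum_{i=0}^K\theta_i=Z/2$. Let $F(\y)=\frac12\Vert\bL\y-\f\Vert^2$ be half the sum of squares of the residuals
\begin{align*}
\rho_j&=c_j-c_{j-1}+\theta_j&&(0\le j\le K),\\
\rho_j'&=\omega(\alpha_j-1),\qquad\rho_j''=(j+1)\big(\bar c_j(\beta_j-1)+c_{j-1}\big)&&(1\le j\le K).
\end{align*}
Solving successively for the $c_j$, $\beta_j$ and $\alpha_j$ shows that the square matrix $\bL$ is invertible, and that $\bL,\bL^{-1},\f$ are $O_\omega(1)$. Hence $\Q=\bL^\top\bL$ and $\lambda=\min\{1,\lambda_{\min}(\Q)\}$ satisfy $1/\lambda=O_\omega(1)$. The same computation shows that $F(\y)=O_K(1)$ implies
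\begin{equation}\label{eq:apriori}
c_j,\ \beta_j,\ \frac{\partial F}{\partial c_j}=O_K(1),\qquad\alpha_j=1+O_K(\omega^{-1}),\qquad\frac{b_j^2}{a_j}=\frac{\beta_j^2}{\omega^2\alpha_j}=O_K(\omega^{-2}).
\end{equation}
Derivatives with respect to $a_j,b_j,c_j$ are taken in these coordinates, and $\partial_uF$ is the derivative in the coordinates $y_u$.

The system has a reference vertex $\e$ of mass $N'$, followers $\p_1,\dots,\p_N$ with mean $\bar\p$, and a pair $\x_u^+,\x_u^-$ for each $u$. All vertices other than $\e$ have mass one. Put
\[
\m_u=\tfrac12(\x_u^++\x_u^-),\qquad\w_u=\tfrac12(\x_u^+-\x_u^-),\qquad y_u=\tfrac2\sigma(1-\Vert\m_u\Vert)\ge0 ,
\]
so that $\m_u\perp\w_u$ and $\Vert\m_u\Vert^2+\Vert\w_u\Vert^2=1$. Let $\W_j$ be the matrix with rows $\w_{j1},\w_{j2},\w_{j3}$, and let $\bk_j$ be the sum of these rows. We write $\bk_u=\bk_j$ for $u=(j,i)$, and $\bk_0=0$. With $H_0=D$ and $H_u=H$ for $u\ne0$, the energy is
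\begin{align*}
E={}&2\sum_i\Big\Vert\sum_u\bL_{iu}(\e-\m_u)-\frac\sigma2f_i\,\e\Big\Vert^2+\sum_{j=1}^K\Vert\bk_j\Vert^2\\
&+\gamma N\big(1-\ip\e{\bar\p}\big)-2\gamma\sum_uH_u\ip{\e-\bar\p}{\m_u}.
\end{align*}
The first line simulates $F$ on $K$ triangles. The second pulls the pairs towards $\e$ until the followers have reached $\e$, and then stops acting on them. Under $V$,
\begin{gather}
\dot\m_u=\bphi_u-g_u\m_u-\delta_u\w_u,\qquad\dot\w_u=-\bk_u-g_u\w_u-\delta_u\m_u,\label{eq:pair}\\
\dot\p_i=\bP_{\p_i}\Big(\gamma\e-\frac{2\gamma}N\sum_uH_u\m_u\Big),\label{eq:follower}
\end{gather}
where
\begin{gather*}
\bphi_u=\gamma H_u(\e-\bar\p)-2\sum_v\Q_{uv}(\m_v-\e)-\sigma(\bL^\top\f)_u\,\e,\\
g_u=\ip{\bphi_u}{\m_u}-\ip{\bk_u}{\w_u},\qquad\delta_u=\ip{\bphi_u}{\w_u}-\ip{\bk_u}{\m_u}.
\end{gather*}

Let $\mM$ be the manifold on which every $\p_i$ equals $\e$ and $\x_u^-=2\ip{\x_u^+}\e\e-\x_u^+$ for all $u$. On $\mM$ each $\m_u$ is parallel to $\e$ and each $\w_u$ is orthogonal to $\e$. Hence $\delta_u=0$, the field $V$ is tangent to $\mM$, and $\dot\W_j=-\G_j\W_j$ there, where
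\[
\G_j=\one\one^\top+\mathrm{diag}(g_{j1},g_{j2},g_{j3}).
\]
Let $\Omega$ be the set of configurations in which all vertices are within $\sigma^{1/4}$ of $\e$. On $\mM\cap\Omega$ we have $\e-\m_u=\frac\sigma2y_u\e$, and so
\begin{equation}\label{eq:onM}
E=\sigma^2F(\y)+\sum_j\Vert\bk_j\Vert^2,\qquad g_u=\sigma\Vert\m_u\Vert\,\partial_uF(\y)-\ip{\bk_u}{\w_u}.
\end{equation}

To accommodate discrete steps we allow small perturbations of the flow. We call a curve $\x(t)$, $t\ge0$, \emph{admissible} if $\dot\x=V(\x)+R_t(\x)$, where the tangent vector fields $R_t$ satisfy:
\begin{itemize}
\item[(i)] $R_t$ is $\epsilon$-Lipschitz and $\Vert R_t(\x)\Vert\le\epsilon\min\{1,\Vert V(\x)\Vert\}$;
\item[(ii)] $R_t$ is tangent to $\mM$ and to the manifold $\{\w_0=0\}$;
\item[(iii)] at each point of $\mM$, the $\W_j$-component of $R_t$ is $\Theta\W_j$ for some $3\times3$ matrix $\Theta$ of norm at most $\epsilon$.
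\end{itemize}
The gradient flow is the case $R_t=0$. Along any admissible curve, (i), (ii) and \eqref{eq:pair} give
\begin{equation}\label{eq:descent}
\dot E\le-\tfrac12\Vert V\Vert^2,\qquad\tfrac d{dt}\Vert\w_0\Vert\le\big(-g_0+O(\epsilon)\big)\Vert\w_0\Vert .
\end{equation}

\subsection{Reaching the manifold}
We measure the distance to $\mM$ by
\[
\tau=q+\sigma^{-5}\xi,\qquad\text{where }\ \q_u=\bP_\e\m_u,\quad q^2=\sum_u\Vert\q_u\Vert^2,\quad\xi=\max_i\Vert\p_i-\e\Vert .
\]
Consider a point of $\Omega$ and let $d=\max_{u,\pm}\Vert\x_u^\pm-\e\Vert$. From $\m_v\perp\w_v$ we get $\ip\e{\w_v}=-\ip{\q_v}{\w_v}/\ip\e{\m_v}=O(dq)$, and hence $\ip{\m_u}{\w_v}=O(dq)$. Also $\ip{\m_v-\e}{\m_u}=O(d^2)$. Therefore
\begin{equation}\label{eq:gdelta}
g_u=O_\omega(d^2+\sigma)+O(\gamma D\xi),\qquad\delta_u=O_\omega(dq)+O(\gamma D\xi).
\end{equation}
Replacing each $\p_i$ by $\e$, each $\w_u$ by $\bP_\e\w_u$ and each $\m_u$ by $(1-\Vert\bP_\e\w_u\Vert^2)^{1/2}\e$ produces a point $\hat\x\in\mM$ with $\Vert\x-\hat\x\Vert=O_N(\tau)$. The formulas \eqref{eq:onM} hold at $\hat\x$.

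\begin{lemma}\label{lem:contract}
While an admissible curve is in $\Omega$, it satisfies $\dot\tau\le-\lambda\tau$.
\end{lemma}
\begin{proof}
Suppose first that $R_t=0$. The gradient $\nabla_\e E$ is a combination of $\e$, $\bar\p$ and the $\m_u$ with coefficients $O_N(1)$, so $\Vert\dot\e\Vert=O_N(1/N')(q+\xi)$. Projecting \eqref{eq:pair} gives
\[
\dot\q_u=-2\sum_v\Q_{uv}\q_v-g_u\q_u-\delta_u\bP_\e\w_u+O(\gamma D\xi)+O(\Vert\dot\e\Vert).
\]
We apply \eqref{eq:gdelta} to this equation, and \eqref{eq:common} to \eqref{eq:follower}, using $\Vert\bP_{\p_i}\m_u\Vert\le q+\xi$. The result is
\begin{align}
\dot q&\le-\big(2\lambda-O_\omega(\sigma^{1/4})\big)q+O_K(\gamma D)\,\xi,\nonumber\\
\dot\xi&\le-\tfrac\gamma2\xi+O_\sigma(\gamma/N)(q+\xi).\label{eq:xi}
\end{align}
Since $D\sigma^5\le2\sigma$, it follows that $\dot\tau\le-\frac32\lambda\tau$. The derivatives of $\q_u$ and $\p_i-\e$ along $R_t$ are $O(\epsilon)$-Lipschitz, and by (ii) they vanish at $\hat\x$. Thus $R_t$ adds only $O_N(\epsilon)\tau$.
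\end{proof}

\begin{lemma}\label{lem:start}
Suppose that at time $0$ all inner products of distinct vertices are at most $\epsilon$ in absolute value. Then an admissible curve reaches a point of $\Omega$ at which $\tau\le\epsilon$, $E=O_K(\sigma^2)$ and $\Vert\w_0\Vert\le e^{-D/3}$.
\end{lemma}
\begin{proof}
The initial vertices are within $O_N(\epsilon)$ of an orthonormal family $\e_0,\p_i^0,\x_u^{0\pm}$.

\emph{Contraction towards $\e$.} Use the time $s=\gamma t\in[0,T]$, where $T=12\log(1/\sigma)$. On this interval $\e=\e_0+O(1/\gamma)$, because of the mass of $\e$, and $d\p_i/ds=\bP_{\p_i}\e_0+O_\sigma(1/\gamma)$. By \eqref{eq:boost} and Gr\"onwall's inequality, which costs a factor $e^{O(T)}=O_\sigma(1)$,
\[
\p_i=\tanh(s)\,\e_0+\sech(s)\,\p_i^0+O_\sigma(1/\gamma).
\]
The mean of the $\p^0_i$ has norm $N^{-1/2}$, so $\e-\bar\p=J'(s)\e_0+O_\sigma(1/\gamma)$, where
\[
J(s)=\int_0^s(1-\tanh)=\log2-\log(1+e^{-2s}).
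\]
Each $\x=\x_u^\pm$ therefore obeys $d\x/ds=H_uJ'\,\bP_\x\e_0+O_\sigma(1/\gamma)$. For $u\neq0$ the Gr\"onwall factor is $e^{O(H)}=O_\sigma(1)$, and
\begin{equation}\label{eq:shrunk}
\x_u^\pm=\tanh(HJ)\,\e_0+\sech(HJ)\,\x_u^{0\pm}+O_\sigma(1/\gamma).
\end{equation}
For $u=0$, the difference $z=\tanh(DJ)-\ip{\x_0^\pm}{\e_0}$ satisfies $dz/ds\le Dz^2+O_\sigma(1/\gamma)$ whenever it is positive. Hence $z\le O_\sigma(1/\gamma)$ throughout. By \eqref{eq:descent},
\[
\tfrac d{ds}\log\Vert\w_0\Vert\le-DJ'\tanh(DJ)+O_\sigma(1/\gamma).
\]
At $t_1=T/\gamma$ we thus have $\Vert\w_0\Vert\le e^{-D/2}$, $\Vert\x_0^\pm-\e\Vert\le\sigma$ and $\xi=O(\sigma^{12})$. The choice of $\sigma$ gives $\sech^2(HJ(T))=3\sigma\bar a(1+O(\sigma))$. So by \eqref{eq:shrunk}, at time $t_1$ we also have $\tau\le\sqrt\sigma$ and
\[
\W_j\W_j^\top=\tfrac32\sigma\bar a\,\I+O(\sigma^2).
\]

\emph{Closing the triangles.} Put $t_2=t_1+\lambda^{-1}\log(1/\epsilon)$, so that $t_2-t_1=O_\omega(1)$. Consider $t\in[t_1,t_2]$ for as long as $d\le5\sqrt\sigma$ and the curve is in $\Omega$. Lemma \ref{lem:contract} gives $\tau\le\sqrt\sigma e^{-\lambda(t-t_1)}$. Integrating \eqref{eq:xi}, to which $R_t$ adds $O(\epsilon)$, gives $\gamma\int\xi\,dt=O(\sigma^{12})$. Now \eqref{eq:pair}, \eqref{eq:descent} and \eqref{eq:gdelta} yield
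\[
\W_j(t)=e^{-(t-t_1)\one\one^\top}\W_j(t_1)+O_\omega(\sigma),\qquad\Vert\w_0(t)\Vert\le e^{-D/3}.
\]
In particular $\Vert\w_u\Vert\le\sqrt\sigma$ for all $u$, and $d\le2(q+\max_u\Vert\w_u\Vert)\le4\sqrt\sigma$. The estimates therefore hold up to $t_2$, where $\tau\le\epsilon$.

At $t_2$ the matrix exponential equals $\I-\frac13\one\one^\top+O(\epsilon)$. Hence $y_u=\bar a+O_\omega(\sqrt\sigma)$ for $u\ne0$, which gives $F(\y)=O_K(1)$. Summing \eqref{eq:pair} over a triangle gives $\dot\bk_j=-3\bk_j+O_\omega(\sigma^{3/2})+O_N(\tau)$, so $\bk_j(t_2)=O_\omega(\sigma^{3/2})$. Applying \eqref{eq:onM} at $\hat\x$ proves the bound on $E$.
\end{proof}

\subsection{An MW-type potential for the triangles}
We now measure time from the moment given by Lemma \ref{lem:start}. While the curve is in $\Omega$ we have $\tau\le\epsilon e^{-\lambda t}$, and \eqref{eq:onM} holds up to $O_N(\tau)$. Since $E$ does not increase,
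\begin{equation}\label{eq:low}
\begin{gathered}
F(\y)=O_K(1),\qquad\bk_j=O_K(\sigma),\qquad\Vert\w_u\Vert^2=\sigma y_u+O_\omega(\sigma^2)=O_\omega(\sigma),\\
g_u=\sigma\,\partial_uF+O_\omega(\sigma^{3/2}).
\end{gathered}
\end{equation}
So the curve never leaves $\Omega$, and \eqref{eq:apriori} and \eqref{eq:low} hold at all times. With $\bu=\w_{j1}/\sqrt\sigma$ and $\bv=\w_{j2}/\sqrt\sigma$ we have $\w_{j3}/\sqrt\sigma=-\bu-\bv+O_K(\sqrt\sigma)$, and thus
\begin{equation}\label{eq:gram}
(a_j,b_j,c_j)=\big(\Vert\bu\Vert^2,\ip\bu\bv,\Vert\bv\Vert^2\big)+O_\omega(\sqrt\sigma).
\end{equation}

The analysis in \cite{Garber} follows the length of the iterate. We follow an area instead:
\[
\Phi_j=\Big(\sum_{1\le i<l\le3}\Vert\w_{ji}\wedge\w_{jl}\Vert^2\Big)^{1/2}.
\]
By \eqref{eq:gram} and \eqref{eq:apriori},
\begin{equation}\label{eq:flat}
\Phi_j\le\sigma^2\quad\Longrightarrow\quad c_j=b_j^2/a_j+O_\omega(\sqrt\sigma)\le1/\omega .
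\end{equation}
By \eqref{eq:pair}, \eqref{eq:gdelta}, and (iii) applied at $\hat\x$, we have $\dot\W_j=(-\G_j+\Theta)\W_j+O_N(\tau)$. The matrix $\G_j$ acts on the three wedge products through its second additive compound. This is a symmetric matrix whose eigenvalues are the sums of two eigenvalues of $\G_j$. The largest eigenvalue of $\G_j$ is $3+\frac13\sum_ig_{ji}+O_\omega(\sigma^2)$, so the other two sum to $\frac23\sum_ig_{ji}+O_\omega(\sigma^2)$. Hence
\[
\dot\Phi_j\le-\ell_j\Phi_j+O_N(\tau),\qquad\ell_j:=\frac{2\sigma}3\sum_{i=1}^3\partial_{ji}F-\sigma^{5/4}.
\]
As $|\ell_j|=O_\omega(\sigma)\le\lambda/2$ and $\tau\le\epsilon e^{-\lambda t}$, integration gives
\begin{equation}\label{eq:potential}
\Phi_j(t)\le\big(\Phi_j(0)+O_N(\epsilon)\big)e^{-\Lambda_j(t)}\le e^{-\Lambda_j(t)},\qquad\Lambda_j(t):=\int_0^t\ell_j .
\end{equation}

Call a time \emph{critical} if $\Vert V\Vert\le\sigma^2$. Since $-\sigma^2\le E\le O_K(\sigma^2)$, \eqref{eq:descent} shows that the non-critical times have total measure $O_K(\sigma^{-2})$. The \emph{type} of a critical time is the least $j\in\{0,\dots,K\}$ with $c_j\le1/\omega$, or $K+1$ if there is no such $j$.

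\begin{lemma}\label{lem:type}
At a critical time of type $j\le K$ we have $c_l\le1/\omega$ and $\ell_l\ge\sigma K^4/2$ for all $l>j$. If $j\ge1$, then also $\ell_j\ge-\sigma Z$.
\end{lemma}
\begin{proof}
Fix any triangle, drop its index, and write $\approx$ for equality up to $O_\omega(\sqrt\sigma)$. By \eqref{eq:pair}, $\bk+g_i\w_i=O(\sigma^2)$ for $i=1,2,3$. Subtract the third relation from the other two, divide by $\sigma^{3/2}$ and use \eqref{eq:low}. Since
\[
(\partial_1F,\partial_2F,\partial_3F)=\big(F_a-\tfrac12F_b,\ F_c-\tfrac12F_b,\ \tfrac12F_b\big),
\]
we obtain $F_a\bu+\frac12F_b\bv\approx0$ and $\frac12F_b\bu+F_c\bv\approx0$. Take inner products with $\bu$ and $\bv$, use \eqref{eq:gram}, and put $\kappa=b/a=K^2\beta/\alpha$. This gives
\[
F_b\approx-2\kappa F_c,\qquad F_a\approx\kappa^2F_c,\qquad(c-b^2/a)F_c\approx0,
\]
and consequently
\begin{equation}\label{eq:rate}
\partial_1F+\partial_2F+\partial_3F\approx(1+\kappa+\kappa^2)F_c .
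\end{equation}
The factor $1+\kappa+\kappa^2$ is the learning rate mentioned in the introduction. For the pair $u=0$, the relation $g_0\w_0=O(\sigma^2)$ similarly gives $c_0F_{c_0}\approx0$.

We restore the indices and set $\rho_{K+1}=\rho''_{K+1}=0$. Since $F_{b_l}=(l+1)\bar c_l\rho_l''/(\bar aK^2)$, the relation for $F_b$ and \eqref{eq:apriori} give $\rho_l''=O_K(\omega^{-2})$. Hence
\[
\beta_l=1-c_{l-1}/\bar c_l+O_K(\omega^{-2}),\qquad F_{c_l}=\rho_l-\rho_{l+1}+O_K(\omega^{-2}).
\]
Also $c_lF_{c_l}=O_K(\omega^{-2})$, so for $0\le l\le K$,
\begin{equation}\label{eq:slack}
c_l>1/\omega\quad\Longrightarrow\quad\rho_l-\rho_{l+1}=O_K(1/\omega).
\end{equation}

Suppose that $c_l>1/\omega$ for some $l>j$, and choose $l>j$ with $c_l$ largest. Then $c_l$ is at least as large as its neighbors in the chain, so $\rho_l-\rho_{l+1}\ge\theta_l-\theta_{l+1}=1$. This contradicts \eqref{eq:slack}. Thus $0\le c_l\le1/\omega$ for all $l\ge j$. For $l>j$ it follows that $F_{c_l}=1+O_K(1/\omega)$ and $\kappa_l=K^2+O_K(1/\omega)$, and \eqref{eq:rate} gives $\ell_l\ge\sigma K^4/2$.

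Now let $j\ge1$. By \eqref{eq:slack}, the residuals $\rho_0,\dots,\rho_j$ agree up to $O_K(1/\omega)$. Their sum is $c_j-(j+1)\pi_j$, so $\rho_j=-\pi_j+O_K(1/\omega)$ and $c_{j-1}=\bar c_j+O_K(1/\omega)$. Hence $\kappa_j=O_K(1/\omega)$ and $F_{c_j}=-\pi_j-\theta_{j+1}+O_K(1/\omega)\ge-Z$. The last claim follows from \eqref{eq:rate}.
\end{proof}

A waiting triangle thus loses area at a rate of at least $\sigma K^4/2$, and regains it at a rate of at most $\sigma Z\sim\sigma K^2$. This imbalance gives the following theorem.

\begin{theorem}\label{thm:weighted}
Let $K$ be large. Along every admissible curve of the system above whose initial vertices have pairwise inner products at most $\epsilon$ in absolute value,
\[
E(\x(t))\ge\min E+\sigma^2/2\qquad\text{for all }t\le K^K .
\]
\end{theorem}
\begin{proof}
Since $E$ does not increase, we may keep measuring time from the moment given by Lemma \ref{lem:start}. Put $T_j=K^j\sigma^{-3}$. We show by induction on $j=0,\dots,K$ that all critical times in $[0,T_j]$ have type at most $j$.

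By \eqref{eq:descent} and \eqref{eq:low}, $\Vert\w_0(t)\Vert\le e^{-D/3+t}\le\sigma$ for $t\le T_0$. Then $c_0\le1/\omega$, which is the case $j=0$.

Assume the claim for $j-1$. We show that $\Lambda_j\ge\sigma^{-2}$ on $[T_{j-1},T_j]$. As long as this inequality holds, \eqref{eq:potential} and \eqref{eq:flat} force critical times to have type at most $j$, so that $\ell_j\ge-\sigma Z$ at these times. At the critical times before $T_{j-1}$ we have $\ell_j\ge\sigma K^4/2$. The non-critical times affect $\Lambda_j$ by $O_\omega(\sigma^{-1})$ in total. Therefore, at $t=T_{j-1}$ and for as long as the inequality has held,
\[
\Lambda_j(t)\ge\sigma T_{j-1}\big(K^4/2-ZK\big)-O_\omega(\sigma^{-1})\ge2\sigma^{-2}.
\]
By continuity it holds up to $T_j$, which completes the induction.

Choose a critical time in $[T_K/2,T_K]$. By Lemma \ref{lem:type}, $c_K\le1/\omega$ at that time. Since $\sum_{j=0}^K\rho_j=c_K-Z/2$, we get $F\ge1$ and $E\ge\sigma^2-O_N(\epsilon)$. The same bound on $E$ holds at all earlier times.

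It remains to bound $\min E$. The solution $\y^*$ of $\bL\y^*=\f$ has $c_j\ge Z/2>b_j^2/a_j$, by \eqref{eq:apriori}. Choose a point of $\mM\cap\Omega$ with $\Vert\w_0\Vert^2=\sigma c_0$, with $\w_{j1},\w_{j2}$ having Gram entries $\sigma a_j,\sigma b_j,\sigma c_j$, and with $\bk_j=0$. There $\y=\y^*+O_\omega(\sigma)$, so $E=O_\omega(\sigma^4)$.
\end{proof}

\section{Application to Max-Cut}\label{sec:app}

\subsection{From iterations to curves}\label{sec:curves}
Consider a graph on $O_M(1)$ vertices. Let $V^{\A}_a(\z)=-\bP_{\z_a}\g_a$ be its gradient field, and let $\Psi_h$ be one iteration of Algorithm \ref{alg:bm} with step-size $h$. For small $h$, the vector $\Psi_h(\z)_a$ is the normalization of
\begin{equation}\label{eq:step}
\z_a+\frac{h}{1-h(1-\chi)\ip{\g_a}{\z_a}}\,V_a^{\A}(\z).
\end{equation}
Suppose that all step-sizes are at most $\bar\mu$, a sufficiently small negative power of $M$. Then $\Psi_h$ is a diffeomorphism for $h\le\bar\mu$. Join each iterate $\z$ to the next one by the arc $\Psi_h(\z)$, $0\le h\le\mu_t$. The resulting curve is parametrized by the sum of the step-sizes, and it solves
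\[
\dot\z=V^{\A}(\z)+R^{\A}_t(\z),\qquad R^{\A}_t=(\partial_h\Psi_h)\circ\Psi_h^{-1}-V^{\A}.
\]
Differentiating \eqref{eq:step} shows that $R_t^{\A}$ is $O_M(\bar\mu)$-Lipschitz and that $\Vert R^{\A}_t\Vert\le O_M(\bar\mu)\Vert V^{\A}\Vert$. In particular, $\cut(\z)$ does not decrease along the curve. If all $\Psi_h$ map a compact connected submanifold without boundary into itself, then they map it onto itself, and $R^{\A}_t$ is tangent to it. By extending any finite run with further steps, we may assume that the curve is defined for all $t\ge0$.

\subsection{Removing the signs, weights and masses}

\begin{theorem}\label{thm:gadget}
There is an integer $C$ such that for all large $K$ some simple graph on at most $K^C$ vertices has the following property. Start Algorithm \ref{alg:bm}, with $\chi\in\{0,1\}$, from any unit vectors with $|\ip{\z_a}{\z_b}|\le K^{-C}$ for $a\ne b$, and use any step-sizes in $[0,K^{-C}]$. Then $\cut(\z)\le\SDP(\A)-1$ for as long as the sum of the step-sizes is at most $2^K$. The same holds for the gradient flow up to time $2^K$.
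\end{theorem}
\begin{proof}
\emph{The graph.} The numbers $(j+1)\bar c_j$ are integers, so the coefficients of $E$ have a common denominator $O_N(1)$. Choose an integer $S=O_{N'}(1)$ such that the coefficients $C_{il}$ of $SE$ are multiples of $N'$, and put $B=1+\max_i\sum_l|C_{il}|$. Replace each vertex $i$ by a \emph{class}: a complete bipartite graph with sides $S_i^+,S_i^-$ of size $n_i=M\nu_i$. For $C_{il}\ne0$ and each sign $s$, join $S_i^s$ to $S_l^{s\cdot\mathrm{sign}(C_{il})}$ by a simple biregular graph with $M|C_{il}|$ edges. Its degrees are the integers $|C_{il}|/\nu_i$ and $|C_{il}|/\nu_l$, both less than $M$, so it exists. We choose $C$ last, so that $K^C\gg M$.

Put $\bv_a=s\z_a$ for $a\in S_i^s$. Let $\mN$ be the manifold on which $\bv_a$ takes a common value $\x_i$ on each class $i$. It is preserved by every $\Psi_h$. On $\mN$, the field $V^{\A}$ is $SV(\x)$ and
\begin{equation}\label{eq:cutE}
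\cut(\z)=\text{const}-MS\,E(\x).
\end{equation}
The solutions of $\dot\z=V^{\A}+R^{\A}_t$ in $\mN$ are admissible once time is multiplied by $S$. Indeed, (i) follows from Section \ref{sec:curves}. By \eqref{eq:step} and the symmetry of the pairs, $\Psi_h$ preserves $\mM$ and $\{\w_0=0\}$, which gives (ii). On $\mM$ the two members of a pair have the same coefficient in \eqref{eq:step} and the same normalization factor. Thus $\Psi_h$ multiplies $\W_j$ on the left by a $3\times3$ matrix $\I-hS\G_j+O_M(h^2)$, whose derivative in $h$ is $-S\G_j+O_M(h)$. This gives (iii).

It remains to show that the actual curve follows a solution in $\mN$. Fix a class $i$ and let $\bar\bv^\pm$ be the means of its two sides. For $a\in S_i^\pm$,
\begin{equation}\label{eq:class}
\dot\bv_a=\sum_{b\in S_i^\mp}\bv_b-\lambda_a\bv_a+\bzeta_a,\qquad\lambda_a=n_i\ip{\bv_a}{\bar\bv^\mp},\qquad\Vert\bzeta_a\Vert\le B,
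\end{equation}
where $\bzeta_a$ collects the other edges and $R^{\A}_t$. Put $t_0=M^{-3/4}$ and $\varrho=M^{-1/5}$.

\emph{Different classes stay nearly orthogonal.} Regard the $\lambda_a(t)$ as given, and let $\U(t,t')$ be the propagator of \eqref{eq:class} without the terms $\bzeta_a$. Its entries are nonnegative. Put $\tilde\bv(t)=\U(t,0)\bv(0)$ and $\psi(t)=\U(t,0)\one$. The initial vectors are nearly orthonormal. So, as long as $\max_a\Vert\bv_a-\tilde\bv_a\Vert\le1/10$, the rows of $\U(t,0)$ have Euclidean norm in $[0.8,1.2]$, and $1/2\le\psi_a\le2\sqrt{n_i}$. It follows that, entrywise,
\[
\U(t,t')\one\le2\,\U(t,t')\psi(t')=2\psi(t)\le4\sqrt{n_i}\,\one .
\]
Variation of constants gives $\Vert\bv_a-\tilde\bv_a\Vert\le4\sqrt{n_i}Bt\le\varrho$ for $t\le3t_0$, so these bounds hold on all of $[0,3t_0]$. On this interval, therefore, $|\ip{\bv_a}{\bv_b}|\le3\varrho$ for $a,b$ in different classes, and $\ip{\bv_a}{\bv_b}\ge-3\varrho$ within a class.

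\emph{Each class synchronizes.} Since $\psi_a/\psi_b+\psi_b/\psi_a\ge2$,
\[
\frac d{dt}\sum_a\log\psi_a\ge2n_i^2\big(1-\ip{\bar\bv^+}{\bar\bv^-}\big).
\]
The sum starts at $0$ and is at most $2n_i\log(2\sqrt{n_i})$. Hence $\ip{\bar\bv^+}{\bar\bv^-}\ge1-\varrho$ at some time before $t_0$. The edges inside the class can only increase this inner product, so its derivative is at least $-2B$, and it is at least $1-2\varrho$ on $[t_0,3t_0]$. There the mean of $\Vert\bv_a-\bar\bv^\mp\Vert^2$ over $a\in S_i^\pm$ is at most $4\varrho$, and so $\bar\bv^\pm$ has speed at most $2n_i\sqrt\varrho+B=o(n_i)$. Consequently $z=\ip{\bv_a}{\bar\bv^\mp}$ satisfies
\[
\dot z\ge n_i\big(1-z^2-o(1)\big),\qquad z(t_0)\ge-3\varrho .
\]
As $n_it_0\to\infty$, every class has diameter $o(1)$ at time $2t_0$.

Let $d_i$ and $d_i'$ be the largest distances $\Vert\bv_a-\bv_b\Vert$ within a side of class $i$ and across its sides, respectively. Put $\Delta=\max_i(5d_i+d_i')$. Biregularity and the tangency of $R_t^{\A}$ to $\mN$ give $\Vert\bzeta_a-\bzeta_b\Vert=O(B\Delta)$ within a class. While $\Delta\le1/10$, \eqref{eq:common} yields
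\[
\dot d_i\le-0.9\,n_id_i+O(B\Delta),\qquad\dot d_i'\le-n_id_i'+2n_id_i+O(B\Delta).
\]
For the second bound, given $a\in S_i^+$ and $b\in S_i^-$, we replaced $\bar\bv^-$ by $\bv_b$ and $\bar\bv^+$ by $\bv_a$, at a cost of $n_id_i$ each. Thus $\dot\Delta\le-M\Delta/4$, and $\Delta(t)\le e^{-M(t-2t_0)/4}$ for all $t\ge2t_0$.

\emph{Shadowing.} Let $\x(t)$ consist of one vector $\bv_a(t)$ from each class. It solves the equation on $\mN$ up to an error $O_M(\Delta(t))$. The solution maps of that equation over a time interval of length $s$ are $e^{Ls}$-Lipschitz, in both directions, with $L=O_{N'}(1)\le M/8$. Flow $\x(t')$ back to time $3t_0$ and let $t'\to\infty$. These points converge, and the exact solution $\tilde\x$ through their limit satisfies, for all $t\ge3t_0$,
\[
\Vert\x(t)-\tilde\x(t)\Vert\le\int_t^\infty e^{L(t'-t)}O_M(\Delta(t'))\,dt'=O_M\big(e^{-M^{1/4}/4}\big).
\]
At time $3t_0$ its pairwise inner products are at most $4\varrho\le\epsilon$ in absolute value, so Theorem \ref{thm:weighted} applies to it. By \eqref{eq:cutE}, at time $3t_0+K^K/S\ge2^K$ we have
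\[
\SDP(\A)-\cut(\z)\ge MS\sigma^2/2-o(1)\ge1 .
\]
By monotonicity this also holds at all earlier times. The gradient flow is the case $R^{\A}_t=0$.
\end{proof}

\subsection{Random initialization}

\begin{theorem}\label{thm:main}
For every $\eta\in(0,1)$ there is $c>0$ such that for all large $n$ some simple graph on $n$ vertices, with adjacency matrix $\A$, has the following property. Let $r\ge n^\eta$. With probability at least $1-\exp(-n^c)$ over the initialization of Algorithm \ref{alg:bm}, for both $\chi\in\{0,1\}$ and for every sequence of step-sizes in $[0,1/(2\Vert\A\Vert)]$, each of the first $\exp(n^c)$ iterates satisfies
\[
\cut(\z)\le(1-n^{-\eta})\SDP(\A).
\]
\end{theorem}
\begin{proof}
Let $C$ be as in Theorem \ref{thm:gadget} and put $K=\lfloor n^{\eta/(4C)}\rfloor$. Take the disjoint union of a clique on $K^C+1$ vertices, at least $n/(2K^C)$ copies of the graph of Theorem \ref{thm:gadget}, and isolated vertices. Both $\Vert\A\Vert$ and the largest degree equal $K^C$. So all iterations are well defined, and all step-sizes are at most $K^{-C}$.

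Two independent uniform unit vectors in $\reals^r$ have inner product exceeding $x$ in absolute value with probability at most $2e^{-rx^2/2}$. Hence all initial inner products are at most $K^{-C}$ in absolute value, except with probability at most $n^2\exp(-n^{\eta/2}/2)$. On this event, each copy is at least $1$ below its optimal value during the first $2^K$ iterations. The value $\SDP(\A)$ is additive over components and is at most the number of edges, which is at most $nK^C/2$. The relative error is therefore at least $K^{-2C}\ge n^{-\eta}$. Any $c<\eta/(4C)$ works.
\end{proof}

\begin{remark}
The event in Theorem \ref{thm:main} concerns the initialization only, so the step-sizes may be chosen adaptively within the stated range. The theorem also shows that the worst-case number of iterations needed for relative error $\varepsilon$ is at least $\exp(\varepsilon^{-\Omega(1)})$, already when $n$ is polynomial in $1/\varepsilon$.
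\end{remark}

\begin{remark}
The disjoint union is used twice. For a single copy we need a rank that is a large power of its size, and step-sizes that are a large negative power of its size. Taking many copies and adding a clique converts these requirements into those of Theorem \ref{thm:main}. We do not claim the bound for connected graphs with $r\le n$, and we have not tried to optimize $c$, which is very small.
\end{remark}

\section{Discussion and Related Work}
The closest earlier lower bound on running time that we know of is due to Du et al.\ \cite{Du}. They built a piecewise-defined smooth function on which randomly initialized gradient descent visits a chain of saddle points with geometrically growing waiting times. We borrow this overall plan. The difficulty here is that the objective cannot be designed freely: it is a linear function of the Gram matrix, and only the graph can be chosen. The residuals $\rho_j$ form a variant of Nesterov's tridiagonal quadratic \cite{Nes}. The estimate for $\Phi_j$ is a standard use of compound matrices \cite{Mul}, and the shadowing step is the classical asymptotic phase argument for attracting invariant manifolds \cite{Fen}.

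Earlier negative results on the Burer--Monteiro method for Max-Cut concern the landscape. They construct cost matrices with spurious second-order critical points or local optima at ranks below about $\sqrt{2n}$ \cite{WW}, and up to $n/2$ \cite{OSV}. Theorem \ref{thm:main} includes the ranks at which no such points exist, and it holds with high probability for the usual initialization. It contrasts with the polynomial bounds of \cite{Mei,CM}, which are for methods that look for negative curvature.

For online learning of eigenvectors, Zheng \cite{Zheng} proved the conjecture of \cite{Garber} that Oja's algorithm can have linear regret without commutativity. Buzaglo et al.\ \cite{BGHS} showed that a random step-size restores nearly optimal regret against an oblivious adversary. In both works the matrices are fixed in advance. In our problem they are generated by the descent itself, and randomizing the step-size within the stated range does not help. The role of commutativity in the equivalence of gradient descent and mirror descent is studied in \cite{Gun,Li}.

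Our proof relies on exponentially small areas remaining exponentially small. It therefore says nothing about methods with injected noise \cite{CB}, or about finite precision, where rounding may play the same role. It also does not cover momentum, step-sizes much larger than $1/\Vert\A\Vert$, or the coordinate methods of \cite{WCK,EOPV}, whose sequential updates break the symmetry of the pairs. Whether these coordinate methods take polynomial time from a random start is left for future work.

\begin{thebibliography}{99}\small
\bibitem{BAC} N. Boumal, P.-A. Absil, and C. Cartis. Global rates of convergence for nonconvex optimization on manifolds. \emph{IMA J. Numer. Anal.}, 2019.
\bibitem{BVB} N. Boumal, V. Voroninski, and A. S. Bandeira. Deterministic guarantees for Burer--Monteiro factorizations of smooth semidefinite programs. \emph{Comm. Pure Appl. Math.}, 2020.
\bibitem{BM} S. Burer and R. D. C. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. \emph{Math. Program.}, 2003.
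\bibitem{BGHS} G. Buzaglo, D. Garber, E. Hazan, and O. Shamir. Nearly optimal online PCA with linear memory. arXiv:2612.21107, 2026.
\bibitem{CM} D. Cifuentes and A. Moitra. Polynomial time guarantees for the Burer--Monteiro method. \emph{NeurIPS}, 2022.
\bibitem{CB} C. Criscitiello and N. Boumal. Efficiently escaping saddle points on manifolds. \emph{NeurIPS}, 2019.
\bibitem{Du} S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. P\'oczos, and A. Singh. Gradient descent can take exponential time to escape saddle points. \emph{NeurIPS}, 2017.
\bibitem{EOPV} M. A. Erdogdu, A. Ozdaglar, P. A. Parrilo, and N. D. Vanli. Convergence rate of block-coordinate maximization Burer--Monteiro method for solving large SDPs. \emph{Math. Program.}, 2022.
\bibitem{Fen} N. Fenichel. Asymptotic stability with rate conditions. \emph{Indiana Univ. Math. J.}, 1974.
\bibitem{Garber} D. Garber. From Oja's algorithm to the multiplicative weights update method with applications. arXiv:2310.15559, 2023.
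\bibitem{GW} M. X. Goemans and D. P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. \emph{J. ACM}, 1995.
\bibitem{Gun} S. Gunasekar, B. Woodworth, S. Bhojanapalli, B. Neyshabur, and N. Srebro. Implicit regularization in matrix factorization. \emph{NeurIPS}, 2017.
\bibitem{Lee} J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht. First-order methods almost always avoid strict saddle points. \emph{Math. Program.}, 2019.
\bibitem{Li} Z. Li, T. Wang, J. D. Lee, and S. Arora. Implicit bias of gradient descent on reparametrized models: On equivalence to mirror descent. \emph{NeurIPS}, 2022.
\bibitem{Mei} S. Mei, T. Misiakiewicz, A. Montanari, and R. I. Oliveira. Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. \emph{COLT}, 2017.
\bibitem{Mul} J. S. Muldowney. Compound matrices and ordinary differential equations. \emph{Rocky Mountain J. Math.}, 1990.
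\bibitem{Nes} Y. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{OSV} L. O'Carroll, V. Srinivas, and A. Vijayaraghavan. The Burer--Monteiro SDP method can fail even above the Barvinok--Pataki bound. \emph{NeurIPS}, 2022.
\bibitem{Oja} E. Oja. Simplified neuron model as a principal component analyzer. \emph{J. Math. Biol.}, 1982.
\bibitem{WW} I. Waldspurger and A. Waters. Rank optimality for the Burer--Monteiro factorization. \emph{SIAM J. Optim.}, 2020.
\bibitem{WCK} P.-W. Wang, W.-C. Chang, and J. Z. Kolter. The Mixing method: Low-rank coordinate descent for semidefinite programming with diagonal constraints. arXiv:1706.00476, 2017.
\bibitem{Zheng} Z. Zheng. Linear regret for Oja's algorithm under oblivious rank-one rewards. arXiv:2612.14446, 2026.
\end{thebibliography}

\end{document}
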